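\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Limits of Generalized Cut-Set Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized cut-set bound of Gohari and Anantharam compares a source with a network through a potential function whose values are down-sets of fixed dimension. Consider lossless computation of a function of correlated sources over a two-user multiple access channel, where the entropy of each argument is at most $r$ times that of the function given the other source. Their bound is then tight within a factor $2r$. We prove that every down-set valued potential loses a factor $\Omega(r)$ on some such problem, whatever its dimension and whether or not it is computable. We also determine, for any number of nodes, all potentials that are linear combinations of joint entropies of the inputs and outputs.
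\end{abstract}

\section{Introduction}
In point-to-point communication one number, the capacity, determines which sources a channel can carry. The capacity region of a network does not play this role. A network may preserve a useful correlation between the sources \cite{CES}, or carry out part of the desired computation itself \cite{NG}. One may still hope that some richer region summarizes what a network can do.

Gohari and Anantharam \cite{GA} gave a framework for such regions, based on the potential function method of \cite{GAkey}. A task is viewed as a virtual channel from the sources to the reconstructions. A potential assigns a subset of $\R_+^c$ to every channel, physical or virtual. If it obeys three axioms, the set assigned to a feasible task fits inside the convex hull of the set assigned to the network. Their generalized cut-set bound comes from one potential, whose values are down-sets with one coordinate per cut. The bound is not tight for function computation, as the rates found in \cite{OR} already show. It is natural to ask how much a better potential, with more coordinates, could achieve.

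We answer this question in the worst case, up to an absolute constant, for potentials whose values are down-sets. Suppose that two senders must convey a function of their sources over a multiple access channel, and that the arguments of the function are at most $r$ times as large as its value, in the sense of Definition \ref{def:mac}. The generalized cut-set bound determines the required number of channel uses within a factor $2r$. We show that \emph{no down-set potential determines it within a factor smaller than $(r-2)/4800$}. The dimension is arbitrary, and the potential may be multi-letter, discontinuous or uncomputable.

This follows from a structural property of multiple access channels. For every $N$ we construct $N$ functions whose costs can be set independently by the choice of the channel, up to a constant factor, anywhere between the cut-set bound and the cost of sending the arguments in full. Hence no finite-dimensional notion of capacity region predicts, even approximately, what a channel can compute (Corollary \ref{cor:region}). A simpler construction gives an unbounded loss, though not a sharp one, for two nodes.

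A potential can of course improve on the cut-set bound for particular problems. Our second result finds all potentials that, like those of \cite{GA}, are linear combinations of joint entropies. They form an explicit polyhedral cone. The potentials that vanish on a common coin are exactly the nonnegative combinations of the directed cut-set expressions of Kamath and Kim \cite{KK}. The full cone gives a strictly stronger outer bound.

The closest earlier work on the first result is that of Karamchandani, Niesen and Diggavi \cite{KND}. They show that joint design brings no gain for most pairs of target function and channel. Their target is drawn at random on the whole message set, whereas we fix the function and allow coding over arbitrarily many instances of it. Network equivalence \cite{KEM} bounds a multiterminal channel above and below by bit pipes, which is one particular finite-dimensional summary. Uncomputability theorems (see \cite{Wyd} and its references) concern a different obstacle: a capacity region, computable or not, is still a finite-dimensional set that settles every question about independent messages. For the second result, the closest work is the classification by Alhejji and Smith \cite{AS} of entropy formulas that are monotone under local operations; see also \cite{CLS} on additivity. We use their secret sharing method, and extend it to the axiom that governs adaptive use of a network.

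The converse technique is to run many copies of the two encoders, one at each vertex of a bipartite graph, and to place a copy of the channel on each edge. This is a form of the inflation technique \cite{WSF}. The work lies in finding, for each function, a graph on which that function produces much entropy while the channels built for all the other functions produce little. We play girth against expansion, in the spirit of the classical use of girth and chromatic number to construct graphs with no homomorphisms between them \cite{HN}.

Section \ref{sec:def} fixes the definitions. Section \ref{sec:results} states the results and Section \ref{sec:proofs} proves them. The graphs are constructed in Appendix \ref{app:graphs}, and the necessity half of the classification is in Appendix \ref{app:nec}.

\section{Definitions and Notation}\label{sec:def}
All random variables take finitely many values, logarithms are binary, and $h(\cdot)$ is the binary entropy function. A network on $m$ nodes is a memoryless channel $q(y_1,\dots,y_m|x_1,\dots,x_m)$ in which node $i$ supplies $X_i$ and observes $Y_i$. A \emph{down-set} is a subset of $\R_+^c$ that contains, with each of its points, every coordinatewise smaller point of $\R_+^c$.

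\begin{table}[ht]
\caption{Notation}\centering
\begin{tabular}{|c|l|}\hline
$[m]$, $X_S$ & The set $\{1,\dots,m\}$; the tuple $(X_i:i\in S)$.\\\hline
$\oplus$, $a\times K$, $\conv$ & Minkowski sum; dilation of a set; convex hull.\\\hline
$\Psi$ & A set of input distributions.\\\hline
$\rho^*$ & The number of network uses needed per source symbol.\\\hline
$\rho_\phi$, $\rho_{\rm cut}$ & The lower bounds on $\rho^*$ given by $\phi$ and by the cut-set potential.\\\hline
$V(P)$, $E(P)$ & The vertices and edges of a graph $P$.\\\hline
\end{tabular}
\end{table}

\begin{definition}
A \emph{task} $\T$ consists of a source $W=(W_1,\dots,W_m)$ and functions $M_1,\dots,M_m$ of $W$. In an \emph{$(n,n')$-code}, node $i$ observes its part $W_i^n$ of $n$ i.i.d.\ source symbols and the network is used $n'$ times. Each input of a node is a function of its source and its earlier outputs. At the end, node $i$ forms an estimate $\widehat M_i^n$ of $M_i^n$. The \emph{error} is the largest, over $i$, of the expected fraction of wrong symbols.

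The \emph{cost} $\rho^*(\T,q)$ is the infimum of all $\rho$ such that, for every $\epsilon>0$ and all large $n$, some $(n,n')$-code with $n'\le\rho n$ has error at most $\epsilon$. The network computes $\T$ \emph{directly} if some $(1,1)$-code is correct for every value of $W$, including values of probability zero.
\end{definition}

A source that is admissible in the sense of \cite{GA}, at zero Hamming distortion, has $\rho^*\le1$.

\begin{definition}\label{def:mac}
A \emph{multiple access channel} (MAC) is a three-node network $q(y|x_1,x_2)$ in which nodes 1 and 2 only transmit and node 3 only receives. In a \emph{MAC task} only nodes 1 and 2 have sources, and only node 3 wants a function, denoted $M$. The task has \emph{ratio at most $r$} if $M$ is a function of $(U_1,U_2)$, where $U_a$ is a function of $W_a$ and
\[
H(U_1)\le r\,H(M|W_2),\qquad H(U_2)\le r\,H(M|W_1).
\]
\end{definition}

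\begin{definition}[\cite{GA}]
A \emph{potential of dimension $c$} assigns a set $\phi(q,\Psi)\subseteq\R_+^c$ to every $m$-node channel $q$ and set $\Psi$ of input distributions. Write $\phi(X;Y)$ for $\phi(p(y|x),\{p(x)\})$. The following are required.
\begin{enumerate}
\item Let $X'_i$ be a function of $Y_i$ for each $i$, and let $Y'$ be obtained from $X'$ by a fresh use of a channel $q'$. If $\Psi$ contains the law of $X'$, then
$\phi(X;YY')\subseteq\phi(X;Y)\oplus\phi(q',\Psi)$.
\item For the identity channel, $\phi(X;X)=\{0\}$.
\item If each $Z_i$ is obtained from $Y_i$ through its own independent channel, then $\phi(X;Z)\subseteq\phi(X;Y)$.
\end{enumerate}
We call $\phi$ a \emph{down-set potential} if all its values are down-sets.
\end{definition}

Given a source and a network, a set $\Psi$ is \emph{permissible} if it contains the input distribution of every code at every time. For such $\Psi$, applying property 1 once per network use shows that every $(n,n')$-code satisfies
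\begin{equation}\label{eq:GA}
\phi(W^n;\widehat M^n)\subseteq n'\times\conv\phi(q,\Psi).
\end{equation}
This is Lemma 1 of \cite{GA}, whose proof does not need $n'=n$.

\begin{definition}
The \emph{bound given by $\phi$}, written $\rho_\phi(\T,q,\Psi)$, is the infimum of all $\rho$ such that, for every $\epsilon>0$ and all large $n$, some channel $p(\widehat m^n|w^n)$ with error at most $\epsilon$ satisfies \eqref{eq:GA} for some $n'\le\rho n$.
\end{definition}

Thus $\rho_\phi\le\rho^*$. The quantity $\rho_\phi$ retains everything that \eqref{eq:GA} says, before any loss due to single-letterization.

\begin{definition}
A \emph{linear potential} is a linear combination $F(X;Y)$ of the entropies $H(X_A,Y_B)$, $A,B\subseteq[m]$, with fixed real coefficients, such that in the three situations above
\[
F(X;YY')\le F(X;Y)+F(X';Y'),\qquad F(X;X)=0,\qquad F(X;Z)\le F(X;Y).
\]
\end{definition}

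Linear potentials are nonnegative, as we shall see. A finite list of them defines a down-set potential: take the points lying below the vector of their values at some input distribution in $\Psi$. The \emph{cut-set potential} of \cite{GA} comes from the list $I(X_T;Y_{T^c}|X_{T^c})$, $\emptyset\ne T\subsetneq[m]$. We write $\rho_{\rm cut}$ for its bound when $\Psi$ contains all distributions.

\section{Statement of the results}\label{sec:results}
\begin{theorem}\label{thm:main}
Let $r\ge3$ be an integer.
\begin{itemize}
\item[(a)] Every MAC and every MAC task of ratio at most $r$ satisfy $\rho^*\le2r\,\rho_{\rm cut}$.
\item[(b)] For every down-set potential $\phi$ on three nodes, of any finite dimension, there are a deterministic MAC and a MAC task of ratio at most $r$ such that
\[
\rho^*\ge\frac{r-2}{2400},\qquad\text{while}\qquad\rho_\phi\le2\ \text{ for every permissible }\Psi .
\]
\end{itemize}
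\end{theorem}

Part (a) is elementary. Part (b) is deduced from the following theorem, which does not mention potentials.

\begin{theorem}\label{thm:profile}
For all positive integers $N$ and $d$ there are MAC tasks $\T_1,\dots,\T_N$ with a common source, each of ratio at most $d+2$, with the following property. For every $(t_1,\dots,t_N)\in[d]^N$ there is a deterministic MAC $q$ such that
\[
\frac{t_j}{2400}\le\rho^*(\T_j,q)\le t_j\qquad\text{for all }j\in[N].
\]
Moreover, $q$ computes $\T_j$ directly whenever $t_j=1$.
\end{theorem}

\begin{discussion}
On these channels the cut-set bound gives $\rho^*\ge1$, and $d+2$ uses suffice to send the arguments of any one function in full. Up to a constant factor, these two facts are the only constraints on the $N$ costs. The constant does not depend on $N$, which is why the dimension does not appear in Theorem \ref{thm:main}. These are worst-case statements. The sources are correlated, and the alphabets grow very quickly with $N$.
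\end{discussion}

\begin{corollary}\label{cor:region}
Let $\mathcal C$ assign a nonempty convex down-set in $\R_+^c$ to every MAC. Assume that $\mathcal C(q')\subseteq\mathcal C(q)$ whenever $q'$ is obtained from $q$ by symbolwise maps at the inputs and the output. Then for every $d$ there are MACs $q,q'$ with $\mathcal C(q')\subseteq2\times\mathcal C(q)$, and a task of ratio at most $d+2$ whose cost is at most $1$ over $q'$ and at least $d/2400$ over $q$.
\end{corollary}

\begin{theorem}\label{thm:two}
Let $m\ge2$. For every down-set potential $\phi$ on $m$ nodes and every integer $K\ge2$, there are a deterministic network and a task with $\rho^*\ge K/2$, and with $\rho_\phi\le2$ for every permissible $\Psi$.
\end{theorem}

\begin{remark}
The down-set hypothesis cannot be dropped, because an arbitrary convex set in $\R_+^3$ can store a continuum of unrelated numbers. Give each network $q$ its own parameter $s_q\in[0,1]$. Let $n_q(V)\in[0,\infty]$ be the least number of uses of $q$ that implement a channel $V$ exactly, with private randomness allowed. Then
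\[
\phi(V,\Psi)=\conv\{a\,(1,s_q,s_q^2):\ q\text{ a network},\ a\in\R_+,\ a\le n_q(V)\}
\]
is a potential. Each vector $(1,s,s^2)$ spans an extreme ray of the cone that these vectors generate. So \eqref{eq:GA} implies that $n'$ uses of $q$ implement the virtual channel, and $\rho_\phi=\rho^*$ holds tautologically.
\end{remark}

\subsection{The linear potentials}
Let $\mathcal P$ be the set of pairs $(B,C)$ with $\emptyset\ne B\subseteq C\subseteq[m]$, ordered by inclusion in both components. Let $\mathcal P_i$ consist of the pairs with $i\in B$.

\begin{theorem}\label{thm:linear}
The linear potentials are exactly the expressions
\begin{equation}\label{eq:form}
F(X;Y)=\sum_{(B,C)\in\mathcal P}\alpha(B,C)\,H(Y_B|X_C)
\end{equation}
whose coefficients satisfy:
\begin{itemize}
\item[(i)] $\alpha(B,C)\le0$ whenever $B\ne C$;
\item[(ii)] $\sum_B\alpha(B,C)\ge0$ whenever $C\ne[m]$;
\item[(iii)] for every $i$ and every downward closed subset $\mathcal D$ of $\mathcal P_i$, $\sum_{\mathcal D}\alpha\ge0$, with equality when $\mathcal D=\mathcal P_i$.
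\end{itemize}
A linear potential vanishes when all outputs equal one fair coin independent of $X$ if and only if it is a nonnegative combination of the expressions
\begin{equation}\label{eq:chain}
\sum_{j=1}^{k}H(Y_{S_j}|Y_{S_{j-1}},X_{S_j})-H(Y|X),\qquad
\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=[m].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:outer}
If $\rho^*(\T,q)<\infty$, there is a single input distribution under which
$F(W;M)\le\rho^*(\T,q)\,F(X;Y)$ for every $F$ satisfying (i)--(iii).
\end{corollary}

The cone is finitely generated, so this is a finite list of single-letter inequalities.

\begin{remark}
For $k=2$, \eqref{eq:chain} is a cut-set expression. For general $k$ it is the directed information used in \cite{KK}. Corollary \ref{cor:outer} is strictly stronger than the bound obtained from all of these. On four nodes,
\[
F=H(Y_1|X_1)+H(Y_2|X_2)+H(Y_3|Y_1,Y_2,X_{[3]})-H(Y_{[3]}|X)
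\]
satisfies (i)--(iii). Let node 4 be the only transmitter, sending two bits $(a,b)$, with $Y_1=a$, $Y_2=b$ and $Y_3=(a,b)$. Let the only source be two fair bits $(s,t)$ at node 4, with $M_1=M_2=s$ and $M_3=(s,t)$. Each expression \eqref{eq:chain} reduces to $H(M_S)$ for the task and to $H(Y_S)$ for the network, for some $S\subseteq[3]$. Uniform inputs give $H(M_S)\le H(Y_S)$ for every $S$. However, $F(W;M)=3$, while $F(X;Y)\le2$ for all inputs. On this network $F$ gives the familiar inequality of multilevel diversity coding \cite{RYH}.
\end{remark}

\subsection{The main lemma}
Let $y=g(x_1,x_2)$ be a deterministic MAC and $P$ a finite bipartite graph. Assign an input $x_u$ of node 1 to each left vertex $u$, and an input $x_{u'}$ of node 2 to each right vertex $u'$. This produces an \emph{output table} $(g(x_u,x_{u'}):uu'\in E(P))$. Let $T_P(g)$ be the number of tables that can be produced in this way.

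\begin{lemma}\label{lem:main}
Consider a MAC task $M=f(W_1,W_2)$ of finite cost $\rho^*$ over $g$. Let $(W_u:u\in V(P))$ be random variables such that $(W_u,W_{u'})$ has the law of $(W_1,W_2)$ for every edge $uu'$. Then
\[
H\big(f(W_u,W_{u'}):uu'\in E(P)\big)\le\rho^*\log T_P(g).
\]
\end{lemma}

The dimension of a potential enters only through the next lemma.

\begin{lemma}\label{lem:red}
Let $N>(c+1)^c+c$.
\begin{itemize}
\item[(a)] Among any nonempty down-sets $K_1,\dots,K_N\subseteq\R_+^c$ there is one with $K_i\subseteq2\times\conv\bigcup_{j\ne i}K_j$.
\item[(b)] Let $\phi$ be a down-set potential of dimension $c$, and let $\T_1,\dots,\T_N$ be tasks with a common source. There is an $i$ such that $\rho_\phi(\T_i,q,\Psi)\le2$ whenever $q$ computes every $\T_j$, $j\ne i$, directly and $\Psi$ is permissible.
\end{itemize}
\end{lemma}

\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Lemma \ref{lem:main}]
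Take an $(n,n')$-code with error at most $\epsilon\le1/2$, and $n$ i.i.d.\ copies of $(W_u:u\in V(P))$. Run the encoder of node 1 at each left vertex and that of node 2 at each right vertex. This is possible because the encoders receive no feedback. On each edge $e$, apply the channel and the decoder to obtain an estimate $\widehat M_e^n$ of the function values $M_e^n$.

Each edge is distributed as an ordinary run of the code, so Fano's inequality applies to it. All the estimates are determined by $n'$ output tables. Writing $\mathcal M$ for the alphabet of $M$, we get
\[
nH(M_e:e\in E(P))\le n'\log T_P(g)+n|E(P)|\big(h(\epsilon)+\epsilon\log|\mathcal M|\big).
\]
Divide by $n$ and let $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:red}]
(a) Let $s_k\in[0,\infty]$ be the supremum of the $k$th coordinate over $\bigcup_jK_j$. For each $k$, retain one set $K_{j_k}$ on which this coordinate has supremum $s_k$. Define the type of a point $x\in\bigcup_jK_j$ to be the list of integers $\lfloor cx_k/s_k\rfloor$, over those $k$ with $0<s_k<\infty$. There are at most $(c+1)^c$ types. For each type that occurs, retain one set containing a point of that type. Some index $i$ is never retained. Let $K$ be the convex hull of the retained sets.

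Take $x\in K_i$, and a point $x'$ of the same type in a retained set. Their coordinatewise minimum $y$ lies in that set. For each $k$, either $x_k-y_k=0$ or $c(x_k-y_k)<s_k$. Since $K_{j_k}$ is a down-set, it contains $c(x_k-y_k)$ times the $k$th unit vector. The average of these $c$ points is $x-y$. Hence $x=y+(x-y)\in K\oplus K=2\times K$.

(b) Let $M^{(j)}$ be the tuple of functions wanted in $\T_j$, and put $K_j=\phi(W;M^{(j)})$. The three properties give
\[
\{0\}=\phi(W;W)\subseteq\phi(W;WM^{(j)})\subseteq K_j,
\]
so $K_j$ is nonempty. Choose $i$ as in (a).

For $j\ne i$, the direct code implements the channel from $W$ to $M^{(j)}$. So \eqref{eq:GA}, with $n=n'=1$, gives $K_j\subseteq\conv\phi(q,\Psi)$. Therefore $K_i\subseteq2\times\conv\phi(q,\Psi)$.

Now start from the identity channel on $W^n$, apply property 1 once for each source symbol, and finish with property 3. This yields
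\[
\phi\big(W^n;(M^{(i)})^n\big)\subseteq K_i\oplus\dots\oplus K_i\subseteq2n\times\conv\phi(q,\Psi).
\]
Thus the error-free virtual channel satisfies \eqref{eq:GA} with $n'=2n$.
\end{IEEEproof}

The construction for Theorem \ref{thm:profile} uses a sequence of graphs. All graphs are simple and bipartite, and all maps between them preserve the two sides. Let $\psi$ be a partial map from $V(P)$ to $V(\Lambda)$; it need not send edges to edges. A \emph{cover} of $\psi$ is a set of pairs $(u,e)\in V(P)\times E(\Lambda)$ with the following property: whenever an edge $uu'$ of $P$ is sent to an edge $e$ of $\Lambda$, the set contains $(u,e)$ or $(u',e)$.

\begin{lemma}\label{lem:graphs}
For every $d\ge1$ there are finite graphs $\Gamma_1,\Gamma_2,\dots$ as follows. The graph $\Gamma_i$ has $v_i$ vertices on each side, a coloring $\chi$ of its edges with $d$ colors, a group $G_i$ of graph automorphisms that is transitive on edges, and a spanning subgraph $P_i$. They satisfy:
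\begin{itemize}
\item[(a)] $dv_i/48\le|E(P_i)|\le dv_i$, and for every $\gamma\in G_i$, adjacent edges of $\gamma P_i$ have different colors;
\item[(b)] every partial map from $V(P_i)$ to the disjoint union of the $\Gamma_j$, $j\ne i$, has a cover of size at most $44v_i$.
\end{itemize}
\end{lemma}

The automorphisms need not preserve colors. The lemma is proved in Appendix \ref{app:graphs}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:profile}]
Let $\Gamma$ be the disjoint union of $\Gamma_1,\dots,\Gamma_N$. Choose a multiple $\ell$ of $d!$ with $2^\ell\ge|V(\Gamma)|$. A \emph{packet} is a triple $(z,L,S)$. Its \emph{name} $z$ is a vertex of $\Gamma$, the list $L$ holds one $\ell$-bit \emph{label} for each color, and $S$ is a further $\ell$-bit string. Packets of node 1 have left names and packets of node 2 have right names.

\emph{The tasks.} The source has $N$ independent components. To generate the $j$th, draw a uniform edge $zz'$ of $\Gamma_j$. Give node 1 a packet $(z,L,S)$ and node 2 a packet $(z',L',S')$. All labels and strings are uniform and independent, except that the two labels of color $\chi(zz')$ are equal.

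For any two packets, define $\lambda$ to be their common label of color $\chi(zz')$ if $zz'$ is an edge and those labels agree. Otherwise let $\lambda=0^\ell$. In task $\T_j$ the receiver wants $(S,S',\lambda)$, evaluated on the $j$th component. A packet has entropy at most $(d+2)\ell$. Because of $S$ and $S'$, the function has entropy at least $\ell$ given either source. So the ratio is at most $d+2$.

\emph{The channel.} Each sender supplies an arbitrary packet. The output is $(S,S',\lambda)$, except that if $zz'$ is an edge of $\Gamma_j$, all but the first $\ell/t_j$ bits of $\lambda$ are set to zero. Call this map $g$. The senders accomplish $\T_j$ in $t_j$ uses by sending their $j$th packets and cyclically shifting every label by $\ell/t_j$ bits between uses. If $t_j=1$, the computation is direct.

For the lower bound fix $i$, and write $P=P_i$, $v=v_i$ and $E=E(P)$.

\emph{The function has a large table.} Draw $\gamma$ uniformly from $G_i$. In the $i$th component, give vertex $u$ of $P$ the name $\gamma u$. Draw all labels and strings uniformly and independently, subject to one identification for each edge $e\in E$: its two endpoints have the same label of color $\chi(\gamma e)$. Draw each other component of the source once, giving its first packet to all left vertices and its second to all right vertices.

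By Lemma \ref{lem:graphs}(a), no label takes part in two identifications. Also $\gamma e$ is a uniform edge of $\Gamma_i$ for each $e\in E$. Hence the endpoints of every edge have exactly the law of the source. The common labels on different edges are independent and uniform. So the entropy in Lemma \ref{lem:main} is at least $|E|\ell$.

\emph{The channel has few tables.} Assign arbitrary packets to the vertices of $P$. We describe the output table as follows.
\begin{itemize}
\item List all names and all strings $S,S'$. This takes $4v\ell$ bits.
\item For each edge of $P$ that the names send to an edge of $\Gamma$, say whether the relevant labels agree. This takes at most $|E|\le dv\le v\ell$ bits.
\item The names outside $\Gamma_i$ define a partial map as in Lemma \ref{lem:graphs}(b). Choose a cover of size at most $44v$, by a rule that depends only on the names. For each pair $(u,e)$ in the cover, list the label of color $\chi(e)$ at $u$. This takes at most $44v\ell$ bits.
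\item For each edge sent to an edge of $\Gamma_i$, list the first $\ell/t_i$ bits of $\lambda$. This takes at most $|E|\ell/t_i$ bits.
\end{itemize}
The description determines the table, because the channel reveals a label only when both endpoints hold it. Since $v\le48|E|/d$ and $t_i\le d$,
\[
\log T_P(g)\le49v\ell+\frac{|E|\ell}{t_i}\le|E|\ell\Big(\frac{2352}{d}+\frac1{t_i}\Big)\le\frac{2353\,|E|\ell}{t_i}.
\]
Lemma \ref{lem:main} gives $\rho^*(\T_i,q)\ge t_i/2353$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(a) We may assume $\rho_{\rm cut}<\infty$. Let $C_1=\max I(X_1;Y|X_2)$. This is the capacity of the channel from node 1 when node 2 holds its input at the best constant. The coordinate $T=\{1\}$ of \eqref{eq:GA} gives $I(W_1^n;\widehat M^n|W_2^n)\le n'C_1$. By Fano's inequality, $H(M|W_2)\le\rho_{\rm cut}C_1$, and so $H(U_1)\le r\rho_{\rm cut}C_1$. Node 1 can therefore deliver $U_1$ at any cost above $r\rho_{\rm cut}$. The same holds for node 2, and the two transmit in turn.

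(b) Let $c$ be the dimension of $\phi$. Apply Theorem \ref{thm:profile} with $d=r-2$ and $N>(c+1)^c+c$. Let $i$ be the index given by Lemma \ref{lem:red}(b). Take the task $\T_i$, and the channel with $t_i=d$ and $t_j=1$ for all $j\ne i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:region}]
Take the tasks of Theorem \ref{thm:profile} with $N>(c+1)^c+c$. Let $q_j$ be the MAC that maps $(w_1,w_2)$ to the function wanted in $\T_j$. Apply Lemma \ref{lem:red}(a) to the sets $\mathcal C(q_j)$ to get an index $i$. Let $q'=q_i$, and let $q$ be the channel with $t_i=d$ and $t_j=1$ otherwise. The convex set $\mathcal C(q)$ contains $\mathcal C(q_j)$ for all $j\ne i$, so $\mathcal C(q')\subseteq2\times\mathcal C(q)$. The required task is $\T_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
Nodes other than 1 and 2 are idle. Let $N>(c+1)^c+c$, and put $a_j=K^{2j}$ and $\ell_j=NK^{N-j}$. An \emph{array of shape $j$} has $a_j$ entries of $\ell_j$ bits each. For every $j\in[N]$, node 1 holds a uniform array of shape $j$ and node 2 holds a uniform index into it. All of these are independent. In $\T_j$, node 2 wants the indexed entry of the $j$th array.

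Choose $i$ by Lemma \ref{lem:red}(b). In the network, node 1 supplies some $j\ne i$ and an array of shape $j$, and node 2 supplies one index for each shape. Node 2 receives $j$ and the indexed entry. Node 1 receives nothing. Every $\T_j$ with $j\ne i$ is computed directly, so $\rho_\phi\le2$ for $\T_i$.

Given an $(n,n')$-code for $\T_i$ with error at most $\epsilon\le1/2$, run one copy of node 1 against $a_i$ copies of node 2. In copy $s$, add $s$ modulo $a_i$ to all $n$ source indices of shape $i$. Each copy is distributed as an ordinary run. Together the copies estimate every entry of all $n$ arrays of shape $i$.

At each network use, record $j$. If $j<i$, record the whole input array. If $j>i$, record the $a_i$ outputs. Either record has at most $a_i\ell_i/K$ bits, and $\log N\le a_i\ell_i/K$ bits suffice for $j$. Given the source of node 2, these records determine the view of every copy, by induction on time. Fano's inequality gives
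\[
na_i\ell_i\le2n'a_i\ell_i/K+na_i\big(h(\epsilon)+\epsilon\ell_i\big),
\]
and hence $\rho^*\ge K/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:linear}]
Let $F$ be a linear potential. Properties 1 and 2 give $F(X;XY)\le F(X;Y)$, and property 3 gives the reverse inequality. So $F$ is a combination of entropies $H(X_C,Y_B)$ with $B\subseteq C$. For constant $Y$ we get $F(X;Y)=F(X;X)=0$. Subtracting this identity puts $F$ in the form \eqref{eq:form}. Together with property 3, it also shows that $F\ge0$. Appendix \ref{app:nec} shows that the coefficients satisfy (i)--(iii).

Conversely, assume (i)--(iii). Property 2 is immediate. Put $\beta(B,C)=-\alpha(B,C)$ for $\emptyset\ne B\subsetneq C$, and $\beta(\emptyset,C)=\sum_B\alpha(B,C)$. Then
\begin{equation}\label{eq:beta}
F(X;Y)=\sum_{B\subsetneq C}\beta(B,C)\,H(Y_C|Y_B,X_C),
\end{equation}
where $B$ may now be empty. By (i) and (ii), only $\beta(\emptyset,[m])$ can be negative. In the setting of property 1,
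\begin{align*}
H(Y_CY'_C|Y_BY'_B,X_C)&\le H(Y_C|Y_B,X_C)+H(Y'_C|Y'_B,Y_C,X_C)\\
&\le H(Y_C|Y_B,X_C)+H(Y'_C|Y'_B,X'_C).
\end{align*}
Both steps are equalities when $(B,C)=(\emptyset,[m])$. This proves property 1.

For property 3 it suffices to process one output at a time. Suppose $Y_i$ is replaced by $Z_i$, and put $V_{B,C}=(Y_{B\setminus\{i\}},X_C)$. The decrease in $F$ is
\[
\sum_{\mathcal P_i}\alpha(B,C)\big[H(Y_i|V_{B,C})-H(Z_i|V_{B,C})\big]
=\sum_{\mathcal P_i}\alpha(B,C)\big[H(Y_i|Z_i,V_{B,C})-H(Z_i|Y_i)\big].
\]
The term $H(Z_i|Y_i)$ drops out by the equality in (iii). The function $(B,C)\mapsto H(Y_i|Z_i,V_{B,C})$ is nonnegative and nonincreasing on $\mathcal P_i$. It is therefore a nonnegative combination of indicators of downward closed sets, and (iii) shows that the decrease is nonnegative.

It remains to prove the last assertion. Expression \eqref{eq:chain} equals
\[
\sum_{j=1}^{k-1}\big[H(Y_{S_j}|X_{S_j})-H(Y_{S_j}|X_{S_{j+1}})\big].
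\]
Its coefficients alternate between $1$ and $-1$ along a chain in $\mathcal P$. They satisfy (i)--(iii), and the expression vanishes on a common coin.

Now suppose that a linear potential $F$ vanishes on a common coin, that is, $\sum_{\mathcal P}\alpha=0$. Let $Y$ be independent of $X$. If every node received all of $Y$, the potential would be $H(Y)\sum_{\mathcal P}\alpha=0$. Property 3 and nonnegativity then give $F(X;Y)=0$. The entropies $H(Y_B)$, $B\ne\emptyset$, are linearly independent functions of the law of $Y$. Hence $\sum_C\alpha(B,C)=0$ for every nonempty $B$.

For $B\ne[m]$ this says that $\sum_{A\subsetneq B}\beta(A,B)=\sum_{C\supsetneq B}\beta(B,C)$. So $\beta$, with the arc $(\emptyset,[m])$ left out, is a nonnegative flow from $\emptyset$ to $[m]$. For $B=[m]$ it says that $\beta(\emptyset,[m])$ is minus the value of this flow. Decomposing the flow into paths writes \eqref{eq:beta} as a nonnegative combination of the expressions \eqref{eq:chain}.
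\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:outer}]
Conditional entropy is concave in the joint law, and $H(Y|X)$ is linear in the input distribution. By \eqref{eq:beta}, every linear potential is therefore concave in the input distribution. For an $(n,n')$-code with error at most $\epsilon$, the three properties and concavity give
\[
F(W^n;\widehat M^n)\le n'F(X;Y),
\]
where $X$ has the time-averaged input distribution. This distribution does not depend on $F$. By Fano's inequality, $\frac1nF(W^n;\widehat M^n)\to F(W;M)$ as $\epsilon\to0$, uniformly in $n$. Take codes with $\epsilon\to0$ and $\limsup n'/n\le\rho^*$, and pass to a subsequence along which the averaged input distributions converge.
\end{IEEEproof}

\appendices
\section{Completing the proof of Theorem \ref{thm:profile}}\label{app:graphs}
We prove Lemma \ref{lem:graphs}. Fix $d$ and put $\tau=(4d)^{-4}$.

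\subsection{Edge-transitive expanders of large girth}
For a prime $p$ and an integer $g\ge2$, work with matrices over $\mathbb F_p[t]/(t^{g+1})$. Let $G$ be generated by
\[
A=\left\{\begin{pmatrix}1&at\\0&1\end{pmatrix}:a\in\mathbb F_p\right\},\qquad
B=\left\{\begin{pmatrix}1&0\\bt&1\end{pmatrix}:b\in\mathbb F_p\right\}.
\]
Every element of $G$ is congruent to $I$ modulo $t$. The commutator of matrices congruent to $I$ modulo $t^j$ and $t^k$ is congruent to $I$ modulo $t^{j+k}$. Thus $G$ is a $p$-group of nilpotency class at most $g$.

Let $\Gamma(p,g)$ have left vertices $G/A$, right vertices $G/B$, and one edge joining $eA$ to $eB$ for each $e\in G$. It is simple and $p$-regular, with $v=|G|/p\ge p$ vertices on each side. Left multiplication by $G$ is transitive on its edges.

\emph{Girth.} A cycle of length $k$ gives a product of $k$ nonidentity elements, taken alternately from $A$ and $B$, that equals $I$. If $k\le g$, the coefficient of $t^k$ in such a product is a nonzero multiple of a matrix unit. So the girth exceeds $g$.

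\emph{Colors.} Let $\theta(e)\in\mathbb F_p$ be the sum of the two off-diagonal entries of the coefficient of $t$ in $e$. This is a homomorphism, and it is bijective on $A$ and on $B$. Hence $\theta$ takes each value once on the edges at any vertex, and left multiplication shifts $\theta$ by a constant. Represent $\theta(e)$ in $\{0,\dots,p-1\}$ and put $\chi(e)=\lfloor d\theta(e)/p\rfloor$. If $\theta(e)$ and $\theta(e')$ are at cyclic distance at least $p/d$, then $\chi(\gamma e)\ne\chi(\gamma e')$ for all $\gamma\in G$.

\emph{Expansion.} Put $\delta_0=0$ and $\delta_k=(1/p+\delta_{k-1})^{1/2}$. For fixed $g$, $\delta_g\to0$ as $p\to\infty$. We claim that the fraction of edges between a left set of density $a$ and a right set of density $b$ is at most
\begin{equation}\label{eq:mix}
ab+\delta_g\sqrt{ab}.
\end{equation}

The argument follows Ershov, Jaikin-Zapirain and Kassabov \cite{EJK}. Let a finite $p$-group of class at most $k$ be generated by subgroups $A$ and $B$. Let it act unitarily on a finite-dimensional complex space with no nonzero invariant vector. We show by induction on $k$ that $|\langle\xi,\eta\rangle|\le\delta_k\|\xi\|\|\eta\|$ whenever $A$ fixes $\xi$ and $B$ fixes $\eta$. For $k=0$ the space is zero.

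For the inductive step, Cauchy--Schwarz reduces the claim to an irreducible representation, of dimension $D$, and unit vectors $\xi,\eta$. If $D=1$, both subgroups act trivially, which is excluded. Since $D$ divides the order of the group, $D\ge p$. By Schur's lemma, conjugation on traceless operators has no nonzero invariant vector. It also factors through the quotient by the center, which has class at most $k-1$. The traceless parts of $\xi\xi^*$ and $\eta\eta^*$ are fixed by $A$ and $B$ respectively, and have Hilbert--Schmidt norm at most one. Hence
\[
|\langle\xi,\eta\rangle|^2=\frac1D+\Big\langle\xi\xi^*-\frac ID,\ \eta\eta^*-\frac ID\Big\rangle\le\frac1p+\delta_{k-1}.
\]
To obtain \eqref{eq:mix}, regard the indicators of the two vertex sets as functions on $G$, subtract their means, and let $G$ act by right translation.

\subsection{Weighted graphs of large girth}
Let $\Lambda$ be a finite bipartite graph with no cycle of length at most $2/\tau$. A \emph{weighting} is a function $w:V(\Lambda)\to[0,1]$ with total at most one on each side. Given $w$, ignore the vertices of weight zero.

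Call a vertex \emph{heavy} if its weight exceeds $\tau$. There are fewer than $2/\tau$ heavy vertices, so they induce a forest. Root its trees, and let each heavy nonroot vertex \emph{mark} the edge to its parent. In addition, let each nonisolated vertex mark the edge to one neighbor of greatest weight. Make all choices by a fixed rule depending on $w$. Each vertex marks at most two edges.

For an unmarked edge $zz'$, put $\sigma(zz')=(w(z)w(z'))^{-1/8}$. One of its endpoints has weight at most $\tau\le2^{-8}$, so $\sigma(zz')\ge2$. We claim that
\begin{equation}\label{eq:score}
\sum_{zz'\text{ unmarked}}w(z)w(z')\sigma(zz')\le\frac1{2d}.
\end{equation}

Let $s(z)$ be the total weight of the neighbors of $z$ other than its chosen heaviest one. Expand $s(z)^2$, and bound each square $w(z')^2$ by $w(z')$ times the weight of that heaviest neighbor. This gives $s(z)^2\le\sum w(z')w(z'')$, summed over ordered pairs of distinct neighbors of $z$. There are no four-cycles, so each pair occurs for at most one $z$. Thus $\sum s(z)^2\le1$ on each side, and $\sum_z w(z)^{1/2}s(z)\le2$ by Cauchy--Schwarz.

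Charge each unmarked edge to an endpoint $z$ of smaller weight. Then $w(z)\le\tau$ and $\sigma\le w(z)^{-1/4}$. The left side of \eqref{eq:score} is therefore at most
\[
\sum_{z:\,w(z)\le\tau}w(z)^{3/4}s(z)\le2\tau^{1/4}=\frac1{2d}.
\]

\subsection{A random subgraph}
Fix $\Lambda$ as above, and fix $g$. We show that for large $p$ the graph $\Gamma=\Gamma(p,g)$ has a spanning subgraph $P$ that satisfies Lemma \ref{lem:graphs}(a), and for which every partial map to $\Lambda$ has a cover of size at most $42v$. The first-moment argument is a weighted form of the one behind entropy inequalities for random regular graphs \cite{BS}.

Take $p\ge d$ large enough that $\delta_g|E(\Lambda)|\le1/(2d)$. Sample $R=\lceil dv/12\rceil\le dv$ independent uniform edges $e_1,\dots,e_R$ of $\Gamma$.

\emph{Size and colors.} Discard a sample if another sample shares a vertex with it and has a value of $\theta$ at cyclic distance less than $p/d$ from its own. In particular, repeated edges are discarded. The remaining samples form $P$. Adjacent edges of $\gamma P$ have different colors for every $\gamma$.

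An edge conflicts with at most $2(2p/d+1)\le6p/d$ of the $pv$ edges. So each sample is discarded with probability at most $6(R-1)/(dv)\le1/2$. By Markov's inequality, with probability at least $1/3$,
\begin{equation}\label{eq:size}
|E(P)|\ge R/4\ge dv/48.
\end{equation}

\emph{A bound for all maps.} Consider only weightings whose values are multiples of $1/v$. There are at most $(v+1)^{|V(\Lambda)|}$ of them. A partial map $\psi$ from $V(\Gamma)$ to $V(\Lambda)$ is \emph{compatible} with $w$ if $|\psi^{-1}(z)|\le v\,w(z)$ for all $z$. For a compatible pair, let $\sigma_{w,\psi}(e)=\sigma(\psi(e))$ if $\psi$ sends $e$ to an unmarked edge, and $\sigma_{w,\psi}(e)=1$ otherwise. By \eqref{eq:mix} and \eqref{eq:score},
\[
\mathbb E\,\sigma_{w,\psi}(e_1)\le1+\frac1{2d}+\delta_g|E(\Lambda)|\le1+\frac1d.
\]
Define
\[
\Xi=\sum_{(w,\psi)\text{ compatible}}\ \prod_{u\in\operatorname{dom}\psi}w(\psi(u))\ \prod_{k=1}^{R}\sigma_{w,\psi}(e_k).
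\]
For fixed $w$, the first product sums over all partial maps to at most $2^{2v}$. Indeed, each of the $2v$ vertices is either unmapped or sent into a side of total weight at most one. The second product has expectation at most $(1+1/d)^{dv}\le3^v$. Hence
\[
\mathbb E\,\Xi\le(v+1)^{|V(\Lambda)|}12^v.
\]
For large $p$ this is less than $16^v/4$, so $\Xi\le16^v$ with probability greater than $3/4$. Fix samples for which both this bound and \eqref{eq:size} hold.

\emph{The cover.} Let $\psi$ be any partial map, and take $w(z)=|\psi^{-1}(z)|/v$. Pair each $u$ with the edges marked by $\psi(u)$. These pairs number at most $4v$, and they handle every edge of $P$ that is sent to a marked edge.

Let $Q$ be the subgraph formed by the edges of $P$ that are sent to unmarked edges. Repeatedly delete from $Q$ a vertex of current degree at most $15$. This removes at most $30v$ edges, and leaves a graph $Q'$ that is empty or has minimum degree at least $16$. Put $\Sigma=\sum_{e\in E(Q')}\log\sigma(\psi(e))$. Then
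\[
\Sigma=\frac18\sum_{u\in V(Q')}\deg_{Q'}(u)\log\frac1{w(\psi(u))}\ \ge\ 2\sum_{u\in V(Q')}\log\frac1{w(\psi(u))}.
\]
The restriction of $\psi$ to $V(Q')$ is compatible with $w$. Its term in $\Xi$ is at least $2^{-\Sigma/2}2^{\Sigma}$. So $\Xi\le16^v$ gives $\Sigma\le8v$. Every edge of $Q'$ contributes at least one to $\Sigma$, and therefore $|E(Q)|\le38v$. Adding one pair for each edge of $Q$ gives a cover of size at most $42v$.

\subsection{The sequence of graphs}
Suppose that $\Gamma_1,\dots,\Gamma_{i-1}$ have been chosen. Let $\Lambda$ be their disjoint union, and take
\[
g\ge\max\{2/\tau,\,2v_1,\dots,2v_{i-1}\}.
\]
The preceding subsection gives $\Gamma_i=\Gamma(p,g)$ and $P_i$, satisfying part (a) of Lemma \ref{lem:graphs}.

For part (b), split a partial map $\psi$ from $V(P_i)$ into two pieces. The piece with values in the graphs $\Gamma_j$, $j<i$, has a cover of size at most $42v_i$ by construction. The piece with values in the graphs $\Gamma_j$, $j>i$, has at most $2v_i$ image vertices. These graphs have girth greater than $2v_i$, so the image vertices induce a forest. Root its trees, and pair each $u$ with the edge from $\psi(u)$ to its parent, if there is one. This covers the second piece with at most $2v_i$ pairs. No edge joins two different $\Gamma_j$, so the union of the two covers is a cover of $\psi$. \hfill$\blacksquare$

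\section{Completing the proof of Theorem \ref{thm:linear}}\label{app:nec}
We use secret sharing for general access structures \cite{ISN}. Given any family of nonempty subsets of a finite set of variables, a fair bit $S$ can be shared among the variables with the following property. A set of variables determines $S$ if it contains a member of the family, and is independent of $S$ otherwise. To do this, split $S$ into additive shares independently for each member of the family.

\subsection{Conditions (i) and (ii)}
Let $\mathcal X$ and $\mathcal Y$ be nonempty upward closed families of nonempty subsets of $[m]$. Let $\mathcal K\subseteq\mathcal P$ be upward closed and contain every $(B,C)$ with $B\in\mathcal X$. Take three sharings of $S$, conditionally independent given $S$:
\begin{itemize}
\item variables $X'$, where $X'_C$ determines $S$ exactly when $C\in\mathcal X$;
\item variables $Y'$, where $Y'_B$ determines $S$ exactly when $B\in\mathcal Y$;
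\item variables $(X,U)$, where for $(B,C)\in\mathcal P$ the pair $(U_B,X_C)$ determines $S$ exactly when $(B,C)\in\mathcal K$.
\end{itemize}
Put $Y_i=(U_i,X'_i)$. Then $(Y_B,X_C)$ determines $S$ if $(B,C)\in\mathcal K$, and is independent of $S$ otherwise. Since $X'$ determines $S$, we have the Markov chain $(X,Y)-X'-Y'$, and property 1 applies. It reads
\[
\sum_{\mathcal P}\alpha(B,C)\big[H(Y'_B|Y_B,X_C)-H(Y'_B|X'_C)\big]\le0.
\]
Each of the two entropies equals $H(Y'_B|S)$, plus one if $B\in\mathcal Y$ and the conditioning variables do not determine $S$. Therefore
\begin{equation}\label{eq:test}
\sum_{(B,C)\in\mathcal P:\ B\in\mathcal Y}\alpha(B,C)\big(\mathbf 1[C\in\mathcal X]-\mathbf 1[(B,C)\in\mathcal K]\big)\le0.
\end{equation}

For (i), given $\emptyset\ne B_0\subsetneq C_0$, take
\[
\mathcal X=\{C:C\supseteq C_0\},\quad\mathcal Y=\{B:B\supseteq B_0\},\quad
\mathcal K=\{(B,C):C\supseteq C_0\}\setminus\{(B,C_0):B\subseteq B_0\}.
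\]
Then \eqref{eq:test} becomes $\alpha(B_0,C_0)\le0$.

For (ii), given $\emptyset\ne C_0\ne[m]$, take $\mathcal X=\{C:C\supsetneq C_0\}$ and $\mathcal K=\{(B,C):C\supseteq C_0\}$, and let $\mathcal Y$ contain all nonempty sets. Then \eqref{eq:test} becomes $-\sum_B\alpha(B,C_0)\le0$.

\subsection{Condition (iii)}
This step is the argument of \cite{AS}. Let $Y_i=S$. Share $S$ among the remaining variables, using the family of sets $(Y_{B\setminus\{i\}},X_C)$ with $(B,C)\in\mathcal P_i\setminus\mathcal D$. Replacing $Y_i$ by a constant decreases $F$ by
\[
\sum_{\mathcal P_i}\alpha(B,C)\,H(S|Y_{B\setminus\{i\}},X_C)=\sum_{\mathcal D}\alpha(B,C).
\]
By property 3 this is nonnegative. If $\mathcal D=\mathcal P_i$, then $S$ is independent of all the other variables, so node $i$ can regenerate it locally. Property 3 then also gives the reverse inequality. \hfill$\blacksquare$

\end{document}
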